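# Provable Dimension Detection and Tangent Estimation with a Majority of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a set of $n$ points in $\mathbb{R}^d$. A fraction $\alpha$ of them form an $(\epsilon,\delta)$-sampling of an unknown $k$-dimensional manifold, with relative noise $\zeta$, and an adversary chooses the rest. We show that the dimension and the tangent space can be recovered at almost all inliers even when $\alpha$ tends to zero, and we determine the limits of both tasks. Put $\Lambda=(\epsilon/\delta)^k/\alpha$. Up to factors $2^{O(k)}$, the threshold for dimension detection is $\epsilon=\Lambda^{-1-1/k}$, and the optimal angular error of the tangent spaces is $\Lambda\delta+\sqrt{\Lambda\zeta}$. The matching lower bounds hold whenever $\alpha\le1/2$ and $\epsilon/\delta$ exceeds an absolute constant. The dimension at a point is found in $O(n(d+\log n))$ time. The tangent spaces are found in $d\,n^{O(1)}$ time, with an exponent independent of $k$. In particular, the outlier fraction tolerated by provable dimension detection rises from $2^{-\Theta(k)}/\log n$ to any constant below $1/2$ for a single global answer, and to $1-o(1)$ for one answer per point.

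## 1 Introduction

**Background.** Most algorithms for learning a manifold begin by finding its dimension and its tangent spaces. We ask how many arbitrary outliers these two steps can survive. The outliers may lie close to the manifold, form clusters at any scale, or sample other manifolds that cross it.

Let $\mathcal{M}\subset\mathbb{R}^d$ be a compact smooth manifold without boundary, of dimension $k\ge1$. The *local feature size* at a point of $\mathcal{M}$ is its distance to the medial axis. Let $f$ be a positive 1-Lipschitz function on $\mathcal{M}$ that does not exceed the local feature size. Equality gives the usual adaptive sampling, and a constant $f$ gives uniform sampling.

Let $0<\delta\le\epsilon<1$ and $0\le\zeta\le\delta/10$. A finite set $Q\subset\mathbb{R}^d$ is an *$(\epsilon,\delta,\zeta)$-sampling* of $\mathcal{M}$ if each $q\in Q$ has a *base point* $\bar q\in\mathcal{M}$ such that:

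(i) $\|q-\bar q\|\le\zeta f(\bar q)$,

(ii) every $x\in\mathcal{M}$ is within $\epsilon f(x)$ of a base point, and

(iii) $\|\bar q-\bar s\|\ge\delta f(\bar q)$ for distinct $q,s\in Q$.

The input is an arbitrary set $P$ of $n$ points. Such a sampling $Q$ is an *$\alpha$-inlier set* if $Q\subseteq P$ and $|Q|\ge\alpha n$. Throughout,
$$c_0=\epsilon/\delta,\qquad \Lambda=c_0^k/\alpha .$$

When $\alpha\le1/2$, the input may contain inlier sets of different dimensions, so no single answer is correct. We therefore ask for one answer at each point of $P$. The answers must be correct on all but a fraction $\beta$ of *every* $\alpha$-inlier set. Some exceptions are unavoidable, since inlier sets of different manifolds can share points.

**Previous work.** Dey et al. [10] and Giesen and Wagner [15] detect the dimension from an $(\epsilon,\delta,0)$-sampling without outliers. Dey, Fan and Wang [9] allow Hausdorff noise. Our starting point is the work of Cheng, Wang and Wu [7], who analyzed local principal component analysis and introduced arbitrary outliers into the problem. For constant $c_0$ and $\epsilon\le2^{-\Theta(k)}$, they find the dimension of a connected manifold when the outlier fraction is at most $2^{-\Theta(k)}/\log n$. Their model is the case $\zeta=\epsilon^2$ of ours, after $\delta$ is replaced by $2\delta/3$ [7, Lemma 5.1].

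Larger outlier fractions have been handled by restricting the outliers. Genovese et al. [14] and Aamari and Levrard [2] take them to be uniformly distributed in an ambient region. Buchet et al. [6] require them to be sparse away from the manifold. Aamari and Knop [1] allow an adversary to perturb averages, but only by a small amount. These papers recover the whole shape, which our model does not determine. For linear subspaces, a majority of arbitrary outliers is handled by returning a list of candidates, under distributional assumptions on the inliers [5, 17]. We know of no earlier guarantee for the dimension or the tangent spaces of a curved manifold when most points are adversarial.

Our formulation has a continuous ancestor. Alberti, Csörnyei and Preiss [4] showed that a planar null set carries a line field that agrees with the tangent of every rectifiable curve at almost every common point. David, Eriksson-Bique and Schul [8] gave extensions to Hilbert space and a coarse version, again tested against curves.

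**Our results.** Below, $C$ denotes an absolute constant.

1. *Dimension.* A deterministic algorithm, given only $c_0$, $\alpha$ and $\beta$, returns $k$ at all but a fraction $\beta$ of every $\alpha$-inlier set with
$$\epsilon\le C^{-k}\beta^3\Lambda^{-1-1/k}$$
(Theorem 4.1). No algorithm can handle all $\epsilon\le C^k\Lambda^{-1-1/k}$ in dimension $k$ and also be correct on sufficiently dense samplings in dimension $k+1$ (Theorem 4.2).

2. *Tangent spaces.* A polynomial-time algorithm, given also $k$, $\epsilon$ and $\zeta$, has angular error at most
$$C^k\beta^{-2}\big(\Lambda\delta+\sqrt{\Lambda\zeta}\big)$$
at all but a fraction $\beta$ of every $\alpha$-inlier set (Theorem 5.1). An error of $C^{-k}(\Lambda\delta+\sqrt{\Lambda\zeta})$ at a third of the inliers is unavoidable (Theorem 5.2).

The lower bounds assume $\alpha\le1/2$ and $c_0\ge C$. For fixed $k$, $c_0$ and $\beta$, the critical inlier fraction for dimension detection thus has order $\epsilon^{k/(k+1)}$. For $\zeta\le\epsilon^2$, the optimal tangent error has order $\epsilon/\alpha$. The input may be a union of samplings of crossing manifolds with different dimensions and unrelated scales, since each is a set of outliers for the others.

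A vote solves the problem of [7] for every constant outlier fraction below $1/2$ (Corollary 4.1). For large $c_0$, the exponentially small $\epsilon$ assumed there becomes necessary once $1\%$ of the points are outliers. The algorithms also apply to random samples, where they tolerate a superlinear number of outliers (Corollary 5.1).

The dimension algorithm compares neighbor counts at two scales. This is a classical idea (see [11]); our contribution is the choice of scales and thresholds and the worst-case analysis. The tangent algorithm peels nearly flat subsets off $P$, finest scale first. A flat subset with the wrong direction meets $\mathcal{M}$ in essentially $k-1$ dimensions, so it consumes many points of $P$ but few inliers. This is the chain and antichain principle behind [4]. To make it efficient in any codimension, we peel fractional subsets supplied by the Lovász theta body [16]. Candidate directions come from random tuples, as in RANSAC [13].

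**Outline.** Section 2 collects combinatorial tools and Section 3 counts the samples in a ball. Section 4 treats dimension detection and Section 5 treats tangent estimation. Each ends with its lower bound. Section 6 lists what remains open.

## 2 Coverings and cliques

We write $B(x,r)$ for a closed ball and $N(x,r)=|P\cap B(x,r)|$. For a linear subspace $T$, let $\Pi_T$ and $\Pi_T^\perp$ be the orthogonal projections onto $T$ and its complement. For subspaces of equal dimension we use the metric
$$\operatorname{dist}(T,T')=\|\Pi_T-\Pi_{T'}\|=\max\{\|\Pi_T^\perp u\|:u\in T',\ \|u\|=1\},$$
which is the sine of the largest principal angle. Running times are for a real RAM.

The first two lemmas are forms of the Vitali covering lemma and the maximal inequality.

**Lemma 2.1** *Give each point $q$ of a finite set $S$ a radius $r_q>0$. There is a subset $S'\subseteq S$ whose balls $B(s,r_s)$ are disjoint, such that each $q\in S$ lies in $B(s,2r_s)$ for some $s\in S'$ with $r_s\ge r_q$.*

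*Proof.* Scan the balls by decreasing radius, and keep a ball if it misses all those already kept. □

**Lemma 2.2** *Let $S$ be finite and let $\lambda>0$. At most $n/\lambda$ points $q\in S$ have a radius $r>0$ with $N(q,r)>\lambda|S\cap B(q,2r)|$.*

*Proof.* Apply Lemma 2.1 to these points and radii. Their number is at most $\sum_{s\in S'}|S\cap B(s,2r_s)|\le\sum_{s\in S'}N(s,r_s)/\lambda\le n/\lambda$. □

The theta body of a graph is a convex set of nonnegative vertex weightings. It contains the incidence vector of every independent set, and each of its members gives every clique weight at most 1. Linear functions can be optimized over it to any prescribed precision in polynomial time [16, Section 9.3]. Maximizing the total weight and rounding the coordinates down slightly gives the following.

**Lemma 2.3** *Given a graph, one can compute in polynomial time vertex weights in $[0,1]$ such that every clique has weight at most 1 and the total weight is at least half the size of a largest independent set.*

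## 3 Samples in a ball

Let $\mathcal{T}_x$ be the linear tangent space at $x\in\mathcal{M}$, with projections $\Pi_x$ and $\Pi_x^\perp$. Let $V_k$ be the volume of the unit $k$-ball, with $V_0=1$. Note that $V_{k-1}\le kV_k$. We use two estimates of Giesen and Wagner [15], also stated in [7, Lemmas 4.1 and 4.2].

**Lemma 3.1** *Let $x,y\in\mathcal{M}$ and $v\in\mathcal{T}_x$.*

(i) *If $\|y-x\|<f(x)$, then $\|\Pi_x^\perp(y-x)\|\le\|y-x\|^2/(2f(x))$.*

(ii) *If $\|v\|<f(x)/4$, then $x+v$ is within $2\|v\|^2/f(x)$ of $\mathcal{M}$.*

**Lemma 3.2** *Let $x\in\mathcal{M}$, $0<t\le1/100$, $r=tf(x)$ and $U=\mathcal{M}\cap B(x,r)$.*

(i) *For $y,z\in U$, we have $\|\Pi_x^\perp(y-z)\|\le7t\|y-z\|$, and so $\|\Pi_x(y-z)\|\ge0.99\|y-z\|$.*

(ii) *The set $\Pi_x(U-x)$ contains the disc of radius $r/2$ about the origin of $\mathcal{T}_x$, and $V_k(r/2)^k\le\operatorname{vol}U\le V_k(2r)^k$.*

*Proof.* Scale so that $f(x)=1$. Take $y\in U$ and a unit vector $u\in\mathcal{T}_y$. By Lemma 3.1(ii), some $w\in\mathcal{M}$ has $\|y+tu-w\|\le2.1t^2$, and then $\|w-x\|\le2.1t$. Lemma 3.1(i) gives
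$$t\|\Pi_x^\perp u\|\le2.1t^2+(2.1t)^2/2+t^2/2\le5t^2 .$$
Hence $\operatorname{dist}(\mathcal{T}_x,\mathcal{T}_y)\le5t$. Also $\|\Pi_y^\perp(y-z)\|\le2t\|y-z\|$ by Lemma 3.1(i). Together these give (i).

The angle bound makes the projection a local diffeomorphism on the part of $\mathcal{M}$ inside the open ball. Points on the bounding sphere project to norm at least $0.99r$. So the image of $U$ meets the open disc of radius $0.99r$ in a nonempty, open and relatively closed set, which must be the whole disc. The volume bounds follow because the projection is 1-Lipschitz and has a 2-Lipschitz inverse. □

Let $Q$ be an $(\epsilon,\delta,\zeta)$-sampling. For $q\in Q$, the symbols $f(q)$, $\mathcal{T}_q$ and $\Pi_q$ refer to $\bar q$. Define $Q_q(t)=Q\cap B(q,tf(q))$.

**Lemma 3.3** *Let $q\in Q$ and $\delta/4\le t\le10^{-3}$.*

(i) *The balls $B(s,\delta f(s)/4)$, $s\in Q$, are disjoint.*

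(ii) *Each $s\in Q_q(t)$ has $\|\bar s-\bar q\|\le2tf(q)$ and $|f(s)-f(q)|\le f(q)/500$.*

(iii) *For $0<\sigma\le t$, the set $Q_q(t)$ splits into at most $(100t/\sigma)^k$ parts of diameter at most $\sigma f(q)/2$.*

(iv) $\big(t/(100\epsilon)\big)^k\le|Q_q(t)|\le(100t/\delta)^k$.

*Proof.* Distinct $s,s'\in Q$ are at least $0.8\delta\max\{f(s),f(s')\}$ apart, which gives (i). Scale so that $f(q)=1$. For $s\in Q_q(t)$ we have $\|\bar s-\bar q\|\le t+2\zeta+\zeta\|\bar s-\bar q\|$ and $\zeta\le0.4t$. This gives (ii).

For (iii), choose a maximal $(\sigma/8)$-separated subset of the base points of $Q_q(t)$. By Lemma 3.2(i) and a volume argument in $\mathcal{T}_q$, it has at most $(1+64t/\sigma)^k$ members. Group the points by the member nearest to their base points. The base points of a group have diameter at most $\sigma/4$. If the group has two points, then $\sigma/4\ge0.99\delta$, so the noise adds at most another $\sigma/4$.

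The same volume argument bounds $|Q_q(t)|$ by $(1+8t/\delta)^k$. The lower bound in (iv) is trivial for $t\le10\epsilon$. Otherwise every point of $\mathcal{M}\cap B(\bar q,t/2)$ is within $2\epsilon$ of the base point of a member of $Q_q(t)$. By Lemma 3.2(ii), $|Q_q(t)|$ discs of radius $2\epsilon$ cover a disc of radius $t/4$. □

The last lemma is used only for the lower bounds. An *$\eta$-net* is a maximal subset with pairwise distances at least $\eta$.

**Lemma 3.4** *Suppose that $f$ is a constant $\tau$.*

(i) *For $\eta\le\tau/100$, an $\eta$-net of $\mathcal{M}$ has between $\operatorname{vol}\mathcal{M}/(V_k(2\eta)^k)$ and $\operatorname{vol}\mathcal{M}/(V_k(\eta/6)^k)$ points.*

(ii) *Let $c_0\ge2$, and let $F$ be an $(\epsilon\tau/2)$-net of $\mathcal{M}$. Any set $Y$ that satisfies sampling conditions (i) and (iii) extends to an $(\epsilon,\delta,\zeta)$-sampling by adding points of $F$.*

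*Proof.* The balls of radius $\eta$ about the net cover $\mathcal{M}$, and those of radius $\eta/3$ are disjoint. So Lemma 3.2(ii) gives (i). For (ii), add the points of $F$ that are at least $\delta\tau$ from all base points of $Y$, and use $\delta\le\epsilon/2$. □

## 4 Dimension detection

Let $\alpha,\beta\in(0,1]$, and fix $K=10^6$ for the rest of the paper. Define
$$A=\Big\lceil\frac{K}{\alpha\beta}\Big\rceil,\qquad g=Kc_0,\qquad L_j=\frac{A}{\beta}(Kg)^{j+1}\quad(j\ge1).$$
For $p\in P$, let $r(p)$ be the smallest radius with $N(p,r(p))\ge A$. For integers $j\ge1$ and $i\ge0$ with $4^i\le g$, we say that $p$ *passes test $(j,i)$* if
$$N(p,L\,r(p))<\beta\,2^{-i}A\,(L/g)^{j+1},\qquad\text{where }L=4^iL_j. \tag{1}$$
The algorithm returns the first $j$ for which a test is passed.

Outliers can interfere in two ways. They can shrink $r(q)$ at an inlier $q$, but if they do so at many inliers, they also raise the counts at larger radii. They can inflate the outer count, but at most inliers only by a factor of about $A$, which is less than the effect of one extra dimension. The index $i$ accommodates the varying density of the inliers.

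In Sections 4.1 to 4.3, $Q$ is an $\alpha$-inlier set of a $k$-manifold with
$$\epsilon\le K^{-8k}\beta^3\Lambda^{-1-1/k}. \tag{2}$$
Put $\rho=100A^{1/k}\epsilon$. Since $A\le2K/(\alpha\beta)$,
$$L_k\rho\le400K^{2k+4}\beta^{-3}\Lambda^{1+1/k}\epsilon\le10^{-4}.$$
This keeps all radii below within the range of Lemma 3.3.

### 4.1 The initial radius

For $q\in Q$, let $r_Q(q)$ be the smallest radius of a ball about $q$ that contains $A$ points of $Q$. Clearly $r(q)\le r_Q(q)$.

**Lemma 4.1** *Every $q\in Q$ has $\rho/g\le r_Q(q)/f(q)\le\rho$. All but $\beta|Q|/K$ points $q\in Q$ have $r(q)\ge\delta f(q)/4$.*

*Proof.* Let $t=r_Q(q)/f(q)$. Lemma 3.3(iv) gives $|Q_q(\rho)|\ge A$, so $t\le\rho$. Lemma 3.3(i) gives $t\ge\delta/4$. Then $A\le(100t/\delta)^k$, so $t\ge\rho/(10^4c_0)\ge\rho/g$.

If $r(q)<\delta f(q)/4$, then $B(q,\delta f(q)/4)$ contains at least $A$ points of $P$. These balls are disjoint, so there are at most $n/A\le\beta|Q|/K$ of them. □

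### 4.2 Lower and upper bounds of counts

First, we show that the outer count is rarely small.

**Lemma 4.2** *Let $4\le L\le L_k$ and $x>0$. At most $10^{5k}x|Q|$ points $q\in Q$ satisfy both $r(q)\ge\delta f(q)/4$ and $N(q,Lr(q))<xA(L/c_0)^k$.*

*Proof.* Apply Lemma 2.1 to these points, with radii $Lr(q)/4$. Assign each of them to a selected point $s$ with $r(q)\le r(s)$ and $\|q-s\|\le Lr(s)/2$. Fix $s$, let $S_s$ be the set assigned to it, and write $r=r(s)=tf(s)$.

For $q\in S_s$, the ball $B(q,r)$ lies in $B(s,Lr)$ and contains at least $A$ points of $P$. So a maximal disjoint family of these balls has fewer than $x(L/c_0)^k$ members. The doubled balls of this family cover $S_s$. By Lemma 3.3(ii) and (iv), each contains at most $(250t/\delta)^k$ points of $Q$. Therefore
$$|S_s|\le x(250Lt/\epsilon)^k\le10^{5k}x\,|Q\cap B(s,Lr/4)|,$$
where the last step uses the lower bound in Lemma 3.3(iv). Sum over the disjoint balls $B(s,Lr(s)/4)$. □

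Next, we show that it is rarely large.

**Lemma 4.3** *All but $2\beta|Q|/K$ points of $Q$ pass some test $(k,i)$.*

*Proof.* By Lemma 4.1, $Q$ is the union of the sets
$$S_i=\{q\in Q:4^{-i-1}\rho<r_Q(q)/f(q)\le4^{-i}\rho\},\qquad 1\le4^i\le g.$$
Let $q\in S_i$, $L=4^iL_k$ and $t=L_k\rho$. Then $Lr(q)\le tf(q)$.

Split $Q_q(2t)$ by Lemma 3.3(iii), with $\sigma=4^{-i-1}\rho$, into at most $(800L)^k$ parts. A part that contains some $s\in S_i$ has diameter less than $r_Q(s)$, so it has fewer than $A$ points. Hence $|S_i\cap B(q,2tf(q))|\le A(800L)^k$.

Apply Lemma 2.2 to $S_i$ with $\lambda=2^iA$. All but $2^{-i}n/A\le2^{-i}\beta|Q|/K$ points $q\in S_i$ satisfy
$$N(q,Lr(q))\le2^iA^2(800L)^k<2^iA^2K^{k+1}L^k .$$
The last quantity equals the right side of (1) for $j=k$. Sum the exceptions over $i$. □

### 4.3 Algorithmic results

The algorithm uses only the distances from the query point.

> **LocalDim**$(p,c_0,\alpha,\beta)$:
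>
> 1. Sort $P$ by distance from $p$, and read off $r(p)$.
> 2. For $j=1,2,\ldots$, run the tests $(j,i)$ with $4^i\le g$.
> 3. Output the first $j$ for which a test is passed.

Test $(j,0)$ is passed once $g^{j+1}>n$. Also $n\ge|Q_q(L_k\rho)|\ge\max\{A,g\}$. So $r(p)$ exists and $O(\log n)$ tests are run, each by one binary search.

Suppose that $q\in Q$ passes test $(j,i)$ with $j<k$. Here $g\le L\le gL_j\le L_k$, so
$$N(q,Lr(q))<\beta2^{-i}K^{-k}A(L/c_0)^k .$$
Sum Lemma 4.2 over $j<k$ and $i$, and add the exceptions in Lemmas 4.1 and 4.3. The fraction of $Q$ at which the output differs from $k$ is at most $\beta(2k\,10^{-k}+3/K)\le\beta$. We have proved our first theorem.

**Theorem 4.1** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$, let $c_0\ge1$, and let $\alpha,\beta\in(0,1]$. For every $k\ge1$ and every $\alpha$-inlier set $Q$ of a $k$-manifold with $\epsilon/\delta=c_0$ and $\epsilon\le K^{-8k}\beta^3\Lambda^{-1-1/k}$, LocalDim outputs $k$ at all but $\beta|Q|$ points of $Q$. It takes $O(n(d+\log n))$ time per point.*

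**Corollary 4.1** *Suppose that $P$ has an $\alpha$-inlier set of a $k$-manifold with $\alpha=1/2+\xi$, $\xi>0$, and that (2) holds for $\beta=\xi/2$. Then $k$ can be found with probability at least $1-1/n$ in $O(\xi^{-2}n(d+\log n)\log n)$ time.*

*Proof.* LocalDim outputs $k$ on at least $(1/2+\xi/2)n$ points. Take the majority over $O(\xi^{-2}\log n)$ random points of $P$ and apply Hoeffding's inequality. □

### 4.4 Lower bound

Our examples are connected orbits of groups of isometries. Their local feature size is therefore constant and equal to the reach, and we take it as $f$. The reach of a product is the smallest reach of its factors. By Federer [12, Theorem 4.18], the reach of a manifold is
$$\inf_{x\ne y}\frac{\|y-x\|^2}{2\|\Pi_x^\perp(y-x)\|}. \tag{3}$$
Let $\mathbb{T}^j\subset\mathbb{C}^j$ be the product of $j$ unit circles. It has reach 1 for $j\ge1$.

The example consists of densely sampled $k$-dimensional sheets. A sparse selection from all the sheets, with a few extra points, samples a manifold of dimension $k+1$.

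**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $\alpha\le1/2$ and $c_0\ge C$. There is $\epsilon\le C^k\Lambda^{-1-1/k}$ such that, for every $\epsilon'\in(0,\epsilon]$, some set $P\subset\mathbb{R}^{2k+2}$ defeats every randomized labeling. That is, in expectation the labeling gives the wrong dimension to more than a tenth of some $\alpha$-inlier set, which is either*

(a) *an $(\epsilon,\epsilon/c_0,0)$-sampling of a $k$-manifold, or*

(b) *an $(\epsilon',\epsilon'/c_0,0)$-sampling of a $(k+1)$-manifold.*

*For $\alpha=1/2$, there is a sampling of each kind that contains $99\%$ of $P$.*

*Proof.* Let $D$ be a large absolute constant, and take $C$ large compared with $D$. Put
$$h=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\quad b=\max\Big\{1,\frac{h^{1/k}}{100}\Big\},\quad \epsilon=\frac{D^k}{(c_0b)^{k+1}},\quad N=\Big\lfloor\frac{c_0b\epsilon}{\epsilon'}\Big\rfloor .$$
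Since $b^k\ge h/100^k$ and $h\ge1/(4\alpha)$, we have $\epsilon\le C^k\Lambda^{-1-1/k}$ and $b\epsilon\le10^{-3}/h$. Also $N\ge4$. With $\omega=e^{2\pi\mathrm{i}/h}$, define the congruent $k$-manifolds
$$\mathcal{M}_a=\{(z_0,\ldots,z_k)\in\mathbb{T}^{k+1}:z_1=\omega^az_0^N\},\qquad0\le a<h .$$

We claim that their reach $\tau$ lies in $[1/N,2\pi/N]$. It suffices to evaluate (3) for the points $\Gamma(0)$ and $\Gamma(t)$, $|t|\le\pi$, of the curve $\Gamma(t)=(e^{\mathrm{i}t},e^{\mathrm{i}Nt})$. If $|t|\le\pi/N$, the chord has length at least $2N|t|/\pi$ and normal component at most $N^2t^2/\sqrt2$, so the ratio exceeds $1/4$. Otherwise the chord has length at least $2/N$, so the ratio is at least $1/N$. At $t=2\pi/N$, the chord lies in the first coordinate and its normal component is at least half its length. The ratio there is at most $2\pi/N$.

The function $z_1z_0^{-N}$ is $(N+1)$-Lipschitz on the torus, so different sheets are at least $2/(hN)$ apart. Let $\eta=\epsilon\tau$. Then
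$$b\eta<\frac{2}{hN},\qquad \frac{c_0b\eta}{13}\le\epsilon'\le c_0b\eta .$$

Let $Q_a$ be congruent $\eta$-nets of the sheets, and let $X$ be their union. Each $Q_a$ is an $(\epsilon,\epsilon,0)$-sampling, hence of kind (a). A point of $X$ is at distance less than $b\eta$ from at most $h$ points of $X$, itself included. This is clear if $b=1$, and otherwise follows from Lemma 3.3(iv).

Let $F$ be an $(\epsilon'/2)$-net of $\mathbb{T}^{k+1}$, and let $P=X\cup F$. Since $\operatorname{vol}\mathcal{M}_0\ge N(2\pi)^k$ and $N\eta\ge\epsilon$, Lemma 3.4(i) gives
$$\frac{|F|}{|Q_0|}\le\frac{2\pi(k+1)2^k156^{k+1}}{\epsilon(c_0b)^{k+1}}\le\frac1{100}.$$
Thus $n\le1.01h|Q_0|$, and every sampling in $P$ with at least $0.8|Q_0|$ points is an $\alpha$-inlier set.

Suppose that a labeling errs on at most a tenth of each $Q_a$ in expectation. Let $Y$ consist of the points of $X$ that are labeled $k$ with probability at least $1/2$. Then $|Y|\ge0.8|X|$. A maximal $b\eta$-separated subset $Y'$ of $Y$ has at least $|Y|/h\ge0.8|Q_0|$ points. By Lemma 3.4(ii), adding points of $F$ turns $Y'$ into a sampling $Q'$ of $\mathbb{T}^{k+1}$ of kind (b). The expected number of errors on $Q'$ is at least $|Y'|/2>|Q'|/10$.

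If $\alpha=1/2$, then $h=b=1$. So $X$ itself is of kind (a) and extends to a sampling of kind (b), and $|X|\ge0.99n$. □

Taking $\epsilon'=\epsilon$ shows that knowing $\epsilon$ does not help.

## 5 Tangent estimation

In this section $k,\epsilon,\delta,\zeta,\alpha,\beta$ are given, and (2) is not needed. When $k$ is unknown and (2) holds, one can run the algorithm for every dimension that LocalDim reports and let each point use its own. Define
$$\gamma=K^{3k}\beta^{-2}\big(\Lambda\delta+\sqrt{\Lambda\zeta}\big),\qquad\theta=K^k\gamma,\qquad W=\beta\Big(\frac{\gamma}{K\epsilon}\Big)^k .$$
We will achieve error $30\theta$, so we may assume that $30\theta<1$. As $\Lambda\delta\ge\epsilon$, we have
$$K^3\epsilon\le\gamma\le1/K,\qquad\zeta\le\gamma^2,\qquad W\ge1 .$$

Let $Q$ be an $\alpha$-inlier set. Near $q\in Q$ we work at radius about $\gamma f(q)$. We define a graph in which the inliers are independent if a proposed subspace is right, and are covered by few cliques if it is wrong. Lemma 2.3 exploits exactly this gap.

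### 5.1 Conflict graphs

A *trial* $(p,R,T)$ consists of a point $p\in P$, a radius $R>0$ and a $k$-dimensional linear subspace $T$. Its *conflict graph* has vertex set $P\cap B(p,R)$, and joins $x$ to $y$ if
$$\|\Pi_T^\perp(x-y)\|>\theta\|x-y\|+3\zeta R/\gamma . \tag{4}$$

**Lemma 5.1** *For $q\in Q$ and distinct $x,y\in Q_q(6\gamma)$,*
$$\|\Pi_q(x-y)\|\ge\tfrac34\delta f(q),\qquad\|\Pi_q^\perp(x-y)\|\le84\gamma\|x-y\|+3\zeta f(q).$$

*Proof.* By Lemma 3.3(ii), $\bar x$ and $\bar y$ lie in $B(\bar q,12\gamma f(q))$ and are at least $0.998\delta f(q)$ apart. The vectors $x-y$ and $\bar x-\bar y$ differ by at most $2.01\zeta f(q)$. Apply Lemma 3.2(i), and recall that $\zeta\le\delta/10$. □

A trial $(q,R,T)$ is *good for* $q\in Q$ if $\gamma f(q)\le R\le2\gamma f(q)$ and $\operatorname{dist}(T,\mathcal{T}_q)\le\theta/2$.

**Lemma 5.2** *In the conflict graph of a good trial, the points of $Q$ form an independent set.*

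*Proof.* By Lemma 5.1, $\|\Pi_T^\perp(x-y)\|\le(84\gamma+\theta/2)\|x-y\|+3\zeta f(q)$, so (4) fails. □

A trial $(p,R,T)$ *misleads* $x\in Q\cap B(p,R)$ if $R\le3\gamma f(x)$ and $\operatorname{dist}(T,\mathcal{T}_x)>10\theta$. The exponent $k-1$ in the next lemma is the source of the robustness.

**Lemma 5.3** *The points misled by a trial are covered by at most*
$$H=(100\gamma/\delta)^{k-1}\big(1+\zeta/(\gamma\delta)\big)$$
*cliques of its conflict graph.*

*Proof.* Fix a misled point $q$ and scale so that $f(q)=1$. Then $R\le3\gamma$, and all misled points lie in $Q_q(6\gamma)$. Let $u\in\mathcal{T}_q$ be a top unit singular vector of the restriction of $\Pi_T^\perp$ to $\mathcal{T}_q$. Then
$$\|\Pi_T^\perp v\|\ge10\theta\,|\langle v,u\rangle|\qquad\text{for all }v\in\mathcal{T}_q. \tag{5}$$

Split the disc of radius $6\gamma$ in $\mathcal{T}_q\cap u^\perp$ into at most $(100\gamma/\delta)^{k-1}$ cells of diameter at most $\delta/4$. A *column* consists of the misled points $x$ for which $x-q$ projects into a given cell. By Lemma 5.1, distinct points $x,y$ of a column satisfy
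$$|\langle x-y,u\rangle|\ge0.94\|\Pi_q(x-y)\|\ge0.7\delta .$$
Sort each column along $u$, and split it by rank modulo $m=1+\lfloor\zeta/(\gamma\delta)\rfloor$. This gives at most $H$ classes. We show that each is a clique.

Let $x\ne y$ be in one class, and put $\ell=\|\Pi_q(x-y)\|$ and $\nu=\|\Pi_q^\perp(x-y)\|$. Then $\ell\ge0.7m\delta$, so $\zeta\le1.5\gamma\ell$. Lemma 5.1 gives $\nu\le84\gamma(\ell+\nu)+4.5\gamma\ell$, so $\nu\le100\gamma\ell$. By (5), the left side of (4) is at least $9\theta\ell-\nu\ge8\theta\ell$. The right side is at most $2\theta\ell+9\zeta\le3\theta\ell$. □

### 5.2 Candidate subspaces

We generate trials as follows. For every ordered pair of distinct points $p,p'\in P$, put $R=\|p-p'\|$ and draw $n^4$ independent uniform $k$-tuples $(y_1,\ldots,y_k)$ from $P\cap B(p,R)$. Whenever the vectors $y_j-p$ are linearly independent, their span $T$ gives a trial $(p,R,T)$.

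Call $q\in Q$ *crowded* if $N(q,R)>\frac{K}{\alpha\beta}|Q\cap B(q,2R)|$ for some $R$. By Lemma 2.2, at most $\beta|Q|/K$ points are crowded.

**Lemma 5.4** *With probability at least $1-2^{-n}$, every uncrowded point of every $\alpha$-inlier set has a good trial.*

*Proof.* Let $q\in Q$ be uncrowded, and scale so that $f(q)=1$. By Lemma 3.1(ii) and the sampling conditions, for every $v\in\mathcal{T}_q$ with $\|v\|\le2\gamma$ there is $s\in Q$ with
$$\|s-(q+v)\|\le8\gamma^2+3\epsilon\le\gamma/100. \tag{6}$$
Taking $\|v\|=1.5\gamma$ shows that some radius $R\in[\gamma,2\gamma]$ is used at $q$. Call a tuple from $B(q,R)$ *spread* if each $y_j$ is in $Q$ and $y_j-q$ is at least $R/4$ from the span of the earlier vectors.

*A spread tuple gives a good trial.* Consider the matrix with columns $(y_j-q)/R$. Its singular values have product at least $4^{-k}$ and sum of squares at most $k$. By the AM–GM inequality, the largest $k-1$ have product less than 2. So the smallest is at least $4^{-k}/2$. By Lemma 5.1, each column has normal component at most $84\gamma+3\zeta/\gamma\le87\gamma$. Hence $\operatorname{dist}(T,\mathcal{T}_q)\le174\cdot4^k\sqrt k\,\gamma\le\theta/2$.

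*A random tuple is spread with probability at least $n^{-2}$.* Given fewer than $k$ vectors, choose a unit vector $u\in\mathcal{T}_q$ orthogonal to them, and apply (6) with $v=Ru/2$. Every point of $Q_s(\gamma/10)$ is within $R/4$ of $q+v$, so it is a valid next point. There are at least $(\gamma/(1000\epsilon))^k$ such points. As $q$ is uncrowded, $N(q,R)\le\frac{K}{\alpha\beta}(400\gamma/\delta)^k$. So each step succeeds with probability at least $\beta/(K^{2k}\Lambda)$. This is at least $\delta$, because $\gamma\le1$.

For $k\ge2$, we have $\epsilon^2/\delta\le\Lambda\delta\le K^{-3k}$, so $\delta\ge(K\epsilon)^2$. Lemma 3.3(iv) with $t=10^{-3}$ gives $n\ge(K\epsilon)^{-k}$. Thus $\delta^k\ge n^{-2}$. For $k=1$, the success probability is positive and therefore at least $1/n$.

All $n^4$ draws fail with probability at most $e^{-n^2}$. Being spread depends only on the ball and the subset $Q\subseteq P$, and not on the manifold. A union bound over at most $n^22^n$ choices completes the proof. □

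### 5.3 Algorithmic results

Each point carries a *load*, initially zero. It is *open* while its load is less than 1, and *closed* afterwards.

> **Peel**$(k,\epsilon,\delta,\zeta,\alpha,\beta)$:
>
> 1. Generate the trials and sort them by increasing radius.
> 2. For each trial $(p,R,T)$, repeat the following.
>    - (a) Apply Lemma 2.3 to the subgraph of the conflict graph induced by the open points.
>    - (b) If the total weight is less than $W$, move to the next trial.
>    - (c) Otherwise add each point's weight to its load, and record that it came from $T$.
> 3. For each $x\in P$, output a recorded subspace $T(x)$ such that more than half of the load of $x$ came from subspaces within $20\theta$ of $T(x)$. If there is none, output any $k$-dimensional subspace.

Loads stay below 2, so step 2(c) is executed at most $2n/W\le2n$ times. There are at most $n^6$ trials, so the running time is $d\,n^{O(1)}$. From now on we assume the event in Lemma 5.4.

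**Lemma 5.5** *All but $\beta|Q|/2$ points $x\in Q$ become closed and receive their entire load from trials of radius at most $3\gamma f(x)$.*

*Proof.* Apply Lemma 2.1 to the uncrowded points, with radii $\gamma f(q)/2$. By Lemma 3.3(iv), at most $|Q|(200\epsilon/\gamma)^k$ points $s$ are selected. The balls $B(s,\gamma f(s))$ cover all uncrowded points.

Consider the moment when the algorithm leaves a good trial for $s$. By Lemmas 5.2 and 2.3, fewer than $2W$ points of $Q_s(\gamma)$ are still open. Every other point $x\in Q_s(\gamma)$ has been closed by trials of radius at most $2\gamma f(s)\le3\gamma f(x)$. So the number of exceptions is at most
$$\beta|Q|/K+2W|Q|(200\epsilon/\gamma)^k\le\beta|Q|/2. \qquad\square$$

**Lemma 5.6** *At most $\beta|Q|/2$ points of $Q$ receive weight $1/2$ or more from trials that mislead them.*

*Proof.* By Lemmas 5.3 and 2.3, one execution of step 2(c) gives total weight at most $H$ to misled points. Over the whole run, this weight is at most
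$$\frac{2nH}{W}\le\frac{2K^{2k}|Q|}{\beta}\Big(\frac{\Lambda\delta}{\gamma}+\frac{\Lambda\zeta}{\gamma^2}\Big)\le\frac{4\beta|Q|}{K^k}\le\frac{\beta|Q|}{4}. \qquad\square$$

Let $x\in Q$ be an exception in neither lemma. Then more than half of its load came from subspaces within $10\theta$ of $\mathcal{T}_x$. Each of these qualifies in step 3, and any subspace that qualifies is within $20\theta$ of one of them. Hence $\operatorname{dist}(T(x),\mathcal{T}_x)\le30\theta$, which proves the following theorem.

**Theorem 5.1** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$. Peel runs in $d\,n^{O(1)}$ time, where the exponent is an absolute constant. With probability at least $1-2^{-n}$, the following holds for all $k$-manifolds and all their $\alpha$-inlier $(\epsilon,\delta,\zeta)$-samplings $Q$ simultaneously: all but $\beta|Q|$ points $q\in Q$ satisfy*
$$\operatorname{dist}(T(q),\mathcal{T}_q)\le K^{5k}\beta^{-2}\big(\Lambda\delta+\sqrt{\Lambda\zeta}\big).$$

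Both algorithms carry over to random samples.

**Corollary 5.1** *Fix $\beta,\xi>0$, a $k$-manifold $\mathcal{M}$, and a density on $\mathcal{M}$ bounded between positive constants. Draw $m$ independent points. An adversary who sees them adds points, for a total of $n\le m^{1+1/(k+1)-\xi}$. With probability $1-o(1)$, at all but $(2\beta+o(1))m$ of the drawn points, LocalDim outputs $k$ and Peel has error $(n/m)\,m^{-1/k}(\log m)^{O(k)}$.*

*Proof.* Let $f$ be the reach $\tau$. Use $\epsilon=(\log^2m/m)^{1/k}$, $c_0=\log^3m$, $\zeta=0$ and $\alpha=m/(2n)$. By Lemma 3.2(ii) and a union bound over a net, the sample is $(\epsilon\tau/2)$-dense with probability $1-o(1)$. The expected number of drawn points within $\delta\tau$ of another is $O(m^2\delta^k)=o(m)$. So with probability $1-o(1)$, a maximal $\delta\tau$-separated subset is an $\alpha$-inlier set of size $(1-o(1))m$. Since $\Lambda=2(n/m)\log^{3k}m$, condition (2) holds for large $m$. Apply Theorems 4.1 and 5.1. □

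For any constant outlier fraction, this error matches the outlier-free minimax rate $m^{-1/k}$ for $C^2$ manifolds [3], up to logarithmic factors.

### 5.4 Lower bound

We wind left-handed and right-handed helices around a thin tube, and put almost all points near their crossings.

**Theorem 5.2** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $\alpha\le1/2$, $c_0\ge C$ and $\Delta=\Lambda\delta+\sqrt{\Lambda\zeta}\le1/100$. There is a set $P\subset\mathbb{R}^{2k+2}$ on which every randomized assignment of $k$-dimensional subspaces has error at least $C^{-k}\Delta$ at, in expectation, more than a third of some $\alpha$-inlier $(\epsilon,\delta,\zeta)$-sampling of a $k$-manifold.*

*Proof.* Let $D$ be a large absolute constant, and take $C$ large compared with $D$. Put
$$h=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\quad\lambda=\Big(\frac{D}{c_0}\Big)^k\le\frac18,\quad y=\frac14\sqrt{\frac{\zeta\lambda}{h}},\quad m=1+\Big\lfloor\frac y\delta\Big\rfloor,\quad N=\Big\lceil\frac{\lambda}{hm\delta}\Big\rceil .$$
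We have $\Lambda/(4D^k)\le h/\lambda\le\Lambda$ and $(\delta+y)/2\le m\delta\le\delta+y$. It follows that $hm\delta/\lambda\le\Delta$, and hence
$$N\ge100,\qquad\lambda\le Nhm\delta\le2\lambda,\qquad\frac1N\ge\frac{\Delta}{64D^k}. \tag{7}$$

*The manifolds.* Let $\omega=e^{2\pi\mathrm{i}/h}$. For $j$ modulo $h$, define
$$\Gamma_j^\pm(t)=\big(e^{\mathrm{i}t},\,N^{-2}\omega^je^{\pm\mathrm{i}Nt}\big),\qquad\mathcal{M}_j^\pm=\Gamma_j^\pm\times\mathbb{T}^{k-1}.$$
These $2h$ manifolds are congruent. A chord of a helix with parameter difference $|t|\le\pi$ has length at least $2|t|/\pi$ and normal component at most $t^2/\sqrt2$. The curvature of a helix is $\sqrt2/(1+N^{-2})\ge1$. So by (3), the common reach $\tau$ lies in $[1/4,1]$.

*The points.* Let $t_a=\pi a/(Nh)$ for $0\le a<2Nh$. Then $\Gamma_j^+(t_a)=\Gamma_{j+a}^-(t_a)$. Let $Z$ be a $\delta$-net of $\mathbb{T}^{k-1}$, which is a single point if $k=1$. Let $X$ consist of the points
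$$\big(e^{\mathrm{i}t},\,N^{-2}\omega^je^{\mathrm{i}Nt_a},\,z\big),\qquad t=t_a+2b\delta,$$
for all $j$, all $a$, all integers $0\le b<m$, and all $z\in Z$. Such a point is assigned to two manifolds, with base points $(\Gamma_j^+(t),z)$ and $(\Gamma_{j+a}^-(t),z)$.

The distance to either base point is at most $2b\delta/N$. This is zero if $m=1$. Otherwise $b\delta\le y$ and $m\delta\le2y$, so by (7) it is at most $4hy^2/\lambda=\zeta/4\le\zeta\tau$. Also $2m\delta\le\pi/(Nh)$, so the values of $t$ are $2\delta$-separated modulo $2\pi$. The base points on each manifold are therefore $\delta$-separated. Each manifold receives $J=2Nhm|Z|\ge2\lambda|Z|/\delta$ points, and $|X|=hJ$.

By Lemma 3.4(i), an $(\epsilon\tau/2)$-net of one manifold has at most
$$\frac{\pi k\,96^k}{\lambda c_0^k}\,J\le\frac{J}{100}$$
points. Let $P$ be the union of $X$ and one such net on each manifold. Then $n\le1.02hJ\le J/\alpha$. By Lemma 3.4(ii), each manifold has an $\alpha$-inlier set that contains its $J$ assigned points and has size at most $1.01J$.

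*The error.* At the two base points of a point of $X$, the phases of the second coordinate differ by $\phi=4b\delta N\le8\lambda\le1$. The unit tangents of the two helices have inner product $(1-N^{-2}\cos\phi)/(1+N^{-2})$, which lies in $[0,1/(1+N^{-2})]$. The remaining tangent directions agree and are orthogonal to both. So the two tangent spaces are at distance at least $1/N$.

Whatever subspace a point of $X$ receives, it has error at least $1/(2N)$ for one of its two manifolds. This makes at least $hJ$ errors over $2h$ manifolds, so one manifold has at least $J/2$ errors in expectation. The theorem follows from (7). □

## 6 Conclusion

The dimension and the tangent spaces of a sampled manifold remain recoverable at most inliers when arbitrary outliers form almost all of the input. The single quantity $\Lambda=c_0^k/\alpha$ measures the combined cost of the outliers and of uneven sampling in both problems.

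Several gaps remain. Our bounds match only up to factors $2^{O(k)}$, the lower bounds need $c_0$ to exceed an absolute constant, and we do not claim that the dependence on $\beta$ is optimal. Peel must be told $\epsilon$ and $\zeta$, and its running time is a polynomial of high degree. We have not implemented either algorithm. It is open whether the optimal tangent error can be reached in near-linear time.
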